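# Sparse Graphs for Which Latent Blocks Add Little or Nothing to the Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stochastic blockmodel with latent blocks contains the Bernoulli graph as a special case. We ask whether this special case can be the best fitting blockmodel for an observed graph. For every $m\ge2$ we give an explicit forest on $n=O(m^3)$ vertices and a number $p$ just below its observed density. Among all models with at most $m$ blocks and density at most $p$, the Bernoulli graph is the unique global maximizer of the likelihood of this forest. Without the restriction on the density, the log likelihood ratio has exact order $m/n^4$.

We also allow arbitrarily many blocks, for graphs whose components are paths with at most three vertices and which have between $\sqrt{n\log n}$ and $o(n^{2/3})$ edges. Let $\rho$ be the number of two-stars divided by its Bernoulli expectation. The likelihood ratio tends to 1 if $\rho$ stays in a compact subset of $[2/3,1)$, and to infinity if $\rho$ stays in a compact set disjoint from $[2/3,1]$.

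A side result is that the unrestricted two-block ML estimate for the path on four vertices is the Bernoulli graph.

**Keywords:** Bernoulli graph; Cluster expansion; Inducibility; Latent class model; Likelihood ratio.

## 1. Introduction

In a stochastic blockmodel (Holland, Laskey, and Leinhardt 1983) each vertex has a color, and edges arise independently with probabilities determined by the colors. Snijders and Nowicki (1997) treated the colors as latent random variables and studied maximum likelihood (ML) estimation for two blocks. They noted that the model collapses to the Bernoulli graph when all edge probabilities coincide. Later work has mostly concerned data generated by a blockmodel; see Celisse, Daudin, and Pierre (2012) on consistency and Wang and Bickel (2017) on likelihood ratios.

In this paper we ask whether the ML estimate can itself be the collapsed model. For ordinary mixtures this is a familiar event: sufficiently underdispersed counts are fitted best by a single Poisson distribution. A graph offers many more features that latent classes could exploit, and it is not clear that any graph, other than the empty and complete ones, can resist them all.

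The closest earlier work is in extremal graph theory. The supremum over all blockmodels of the probability of obtaining a copy of a given graph is the *inducibility* of that graph (Pippenger and Golumbic 1975). Even-Zohar and Linial (2015) raised the possibility that it is attained by a Bernoulli graph, and Liu, Mubayi, and Reiher (2023) asked the same question with the density held fixed. Jain, Michelen, and Wei (2023) gave a negative answer. For every graph with at least three vertices and every $p\in(0,1)$, some blockmodel of density $p$ has a larger likelihood than the Bernoulli graph with parameter $p$. Their construction uses high tensor powers, so its number of blocks depends on the graph and on $p$. They also showed that for the five-cycle and $p=1/2$, the Bernoulli graph is a local maximum along every line of constant density.

These results leave two questions open. The first is whether some fixed number of blocks always suffices to beat the Bernoulli graph at a given density. We show that none does. For an explicit sequence of forests and densities, the Bernoulli graph is the global maximum against all models with up to $cn^{1/3}$ blocks (Theorem 1).

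The second question is how large the improvement must be. The only nontrivial graphs known to us for which the Bernoulli graph was proved to be asymptotically optimal are the graph with a single edge and its complement. That result follows from the edge-statistics theorem (Fox and Sauermann 2020; Martinsson, Mousset, Noever, and Trujić 2019); see also Ueltzen (2024). We prove asymptotic optimality for a two-parameter family of sparse forests, and locate the two boundaries beyond which it fails (Theorem 2).

The proofs use several known ideas. The expansion of the likelihood in subgraph densities is that of Jain et al. (2023), and the comparison of its terms with the four-cycle follows Lovász (2011). We sum the expansion by the tree method of Penrose (1967) and an induction in the manner of Dobrushin (1996); Scott and Sokal (2005) explain both. Our estimates require that no color has a large expected degree. To exclude such colors, we combine the usual first-order condition for mixture likelihoods (Lindsay 1983) with a maximum principle over subgraphs of the data.

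## 2. Some Notation for Graphs and Blockmodels

Let $G$ be a graph on $\{1,\ldots,n\}$, $n\ge3$, with adjacency matrix $\mathbf y$ and $s$ edges, where $0<s<N=\binom n2$. Let $t$ be its number of *two-stars*, i.e., pairs of edges with a common vertex. Put

$$\hat p=\frac sN,\qquad \lambda=\frac{2s}n,\qquad \mu=s\lambda=\frac{n\lambda^2}2,\qquad \rho=\frac{t}{3\binom n3\hat p^2}=\frac t\mu\cdot\frac{n-1}{n-2}.$$

Thus $\lambda$ is the mean degree, and $\rho$ compares $t$ with its expectation under the fitted Bernoulli graph. An isolated vertex counts as a path with one vertex.

In a blockmodel with $m$ colors, the colors $X_1,\ldots,X_n$ are independent with $P(X_i=k)=\theta_k$. Given the colors, the edge indicators $Y_{ij}$ are independent with probabilities $\eta_{X_iX_j}$, where $\eta$ is symmetric. The likelihood is

$$P(\mathbf y;\theta,\eta)=E\prod_{i<j}\eta_{X_iX_j}^{\,y_{ij}}(1-\eta_{X_iX_j})^{1-y_{ij}}. \tag{1}$$

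Boundary values of the parameters are allowed, and colors with $\theta_k=0$ are discarded. We write

$$d_k=\sum_l\theta_l\eta_{kl},\qquad q=\sum_k\theta_kd_k,$$

and call $q$ the *density* of the model. If $\eta$ is constant and equal to $p$, the model is the Bernoulli graph, with likelihood $P(\mathbf y;p)=p^s(1-p)^{N-s}$.

Let $M_m(G)$ be the largest probability, over models with at most $m$ colors, that $\mathbf Y$ is isomorphic to $G$. The likelihood ratio is

$$\Lambda_m(G)=\frac{\max_{\theta,\eta}P(\mathbf y;\theta,\eta)}{P(\mathbf y;\hat p)}=\frac{M_m(G)}{M_1(G)},$$

and the inducibility of $G$ is $\sup_mM_m(G)$.

## 3. A Necessary Condition

Take two equally likely colors, with $\eta_{11}=\eta_{22}=p+\beta$ and $\eta_{12}=p-\beta$. When (1) is expanded in $\beta$, only sets of pairs that cover every vertex an even number of times contribute. Hence

$$\frac{P(\mathbf y;\theta,\eta)}{P(\mathbf y;p)}=1+\frac{Q(p)}{p^3(1-p)^3}\,\beta^3+O(\beta^4),\qquad Q(p)=\sum_{h<i<j}(y_{hi}-p)(y_{hj}-p)(y_{ij}-p).$$

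Since $\beta$ can have either sign, the Bernoulli graph can be optimal at density $p$ only if $Q(p)=0$. This is essentially Proposition 2.1 of Jain et al. (2023). If $G$ has no triangles, then

$$Q(p)=-\tbinom n3\,p\,(p^2-3p\hat p+3\rho\hat p^2). \tag{2}$$

At $p=\hat p$ the condition becomes $\rho=2/3$, which a very sparse graph cannot satisfy exactly.

**Proposition 1.** *If $G$ has no triangles and $8s^2<n(n-1)$, then $\Lambda_2(G)>1$.*

*Proof.* The equation $\rho=2/3$ reads $3n(n-1)t=4s^2(n-2)$. The greatest common divisor of $n(n-1)$ and $n-2$ is at most 2, so the equation implies that $n(n-1)$ divides $8s^2$. ■

## 4. Exact Optimality for a Bounded Number of Blocks

For a positive integer $r$, let $G_r$ be the graph on $n=108r^3-2$ vertices whose components are one path with four vertices, $4r-2$ paths with three vertices, $18r^2-8r+1$ single edges, and isolated vertices. Then $s=18r^2$, $t=4r$, and

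$$\rho=\frac23\Big(1-\frac{n-4}{n^2-4}\Big),\qquad n\lambda^3=4+O(1/n). \tag{3}$$

Let $p_r$ be the smaller positive root of (2):

$$p_r=\tfrac12\hat p\,\big(3-\sqrt{9-12\rho}\,\big)=\hat p\,\big(1-2/n+O(n^{-2})\big).$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for $G=G_r$ whenever $2\le m\le cr$.*

*(a) Every blockmodel with at most $m$ colors and density $q\le p_r$ satisfies*

$$P(\mathbf y;\theta,\eta)\le P(\mathbf y;p_r),$$

*with equality only for the Bernoulli graph with parameter $p_r$.*

*(b) Without any restriction on the density,*

$$c\,m/n^4\le\log\Lambda_m(G_r)\le C\,m/n^4 .$$

**Remarks.**

1. Part (a) includes all models with at most $m$ colors and density exactly $p_r$. By the theorem of Jain et al. (2023), it must fail for $G_r$ once $m$ is large enough. Theorem 1 shows that the number of blocks needed in their theorem is at least of order $n^{1/3}$ in the worst case.
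2. By Proposition 1, the restriction on the density cannot be dropped from (a). It is a mild restriction, since the expected number of edges $Np_r$ differs from the observed number by $O(1/r)$.

The proof is given in the Appendix. Its outcome can be described as follows. Unequal expected degrees lower the likelihood because $G_r$ has too few two-stars. The triangle term vanishes by the choice of $p_r$. The single path with four vertices gives the four-cycle term a negative coefficient, and for $m\le cr$ these negative terms outweigh all others.

## 5. Asymptotic Optimality for Any Number of Blocks

We now remove the bound on $m$ as well as the restriction on the density.

**Theorem 2.** *For each $\varepsilon\in(0,1/4]$ there are constants $c,C>0$ with the following property. Let the components of $G$ be paths with at most three vertices, and let $\mu\ge\log n$ and $\lambda\le c$.*

*(a) If $2/3\le\rho\le1-\varepsilon$, then $\log\Lambda_m(G)\le Cn\lambda^3$ for all $m$.*

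*(b) If $\rho\le2/3-\varepsilon$, then $\log\Lambda_m(G)\le C(n+m)\lambda^3$ for all $m$, and $\log\Lambda_m(G)\ge c\mu$ for $m\ge n/\lambda$.*

*(c) If $1+\varepsilon\le\rho\le1/\varepsilon$, then $\log\Lambda_2(G)\ge c\mu$.*

**Remarks.**

1. We have $n\lambda^3=8s^3/n^2$. For $s=o(n^{2/3})$, part (a) therefore shows that the inducibility of $G$ is $(1+o(1))M_1(G)$. Formula (4) below gives $M_1(G)$ explicitly.
2. In the same range of $s$, part (b) applies to a matching with isolated vertices. No model with at most $n$ blocks improves its likelihood by more than a factor $1+o(1)$, while $n/\lambda$ blocks improve it by a factor of at least $e^{c\mu}$.

The proof is given in the Appendix. The following heuristic, which is not part of the proof, explains the value $2/3$. Many tiny complete blocks can close a fraction $\tau$ of all two-stars without changing any expected degree. One then expects $\mu(1-\tau)$ open two-stars and $\mu\tau/3$ triangles, while the data contain about $\rho\mu$ and none. Treating these counts as Poisson variables, the log likelihood changes by $\mu\{2\tau/3+\rho\log(1-\tau)\}$. This can be positive exactly when $\rho<2/3$.

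## 6. Example: The Path on Four Vertices

The path on four vertices has $\hat p=1/2$ and $\rho=2/3$ exactly. It shows that the unrestricted estimator of Snijders and Nowicki (1997) can collapse.

**Proposition 2.** *For the path on four vertices, the only two-block ML estimate is the Bernoulli graph with parameter $1/2$.*

*Proof.* Put $\alpha=2\eta_{11}-1$, $\gamma=2\eta_{22}-1$, $\beta=1-2\eta_{12}$, and $b=1-\beta^2$. Summing over the sixteen colorings, the ratio $L=64\,P(\mathbf y;\theta,\eta)$ equals

$$\begin{aligned}L={}&\theta_1^4(1-\alpha^2)^3+4\theta_1^3\theta_2(1-\alpha^2)\,b\,(1+\alpha\beta)\\&+2\theta_1^2\theta_2^2\,b\,\{3+\beta^2+(1+3\beta^2)\alpha\gamma+4\beta(\alpha+\gamma)\}\\&+4\theta_1\theta_2^3(1-\gamma^2)\,b\,(1+\gamma\beta)+\theta_2^4(1-\gamma^2)^3 .\end{aligned}$$

The term containing $\alpha\gamma$ is at most

$$\theta_1^4\alpha^2+\theta_2^4\gamma^2+3\beta^2b\,(\theta_1^3\theta_2\alpha^2+\theta_1\theta_2^3\gamma^2).$$

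Subtracting from $1=(\theta_1+\theta_2)^4$ and collecting terms gives $1-L\ge F(\theta_1,\theta_2,\alpha)+F(\theta_2,\theta_1,\gamma)$. Here, with $u=\theta_1\alpha$ and $w=\theta_2\beta$,

$$\begin{aligned}F(\theta_1,\theta_2,\alpha)={}&\theta_1^2\{(1-\alpha^2)(2-\alpha^2)u^2-4(1-\alpha^2)b\,uw+(2+\beta^2)w^2\}\\&+\theta_1\theta_2\{4(w-bu)^2+\beta^2bu^2\}.\end{aligned}$$

The first quadratic form is nonnegative because $4(1-\alpha^2)^2\le2(1-\alpha^2)(2-\alpha^2)$. The second is nonnegative as well, and for $\theta_1\theta_2>0$ it vanishes only if $\alpha=\beta=0$. By symmetry, $L=1$ then also requires $\gamma=0$. If $\theta_1\theta_2=0$, the model is already a Bernoulli graph. ■

## 7. Discussion

We have shown that the collapsed model can be the global maximum of the blockmodel likelihood. This holds exactly for any prescribed number of blocks under a one-sided bound on the density, exactly for two blocks without that bound, and asymptotically for all numbers of blocks at once. Theorem 2(b) also shows that the maximized likelihood can be nearly flat in $m$ up to $m=n$ and rise sharply afterwards.

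We have not decided whether for each $m\ge3$ there is a graph with $\Lambda_m(G)=1$ exactly. By Proposition 1, a triangle-free example must have mean degree bounded away from zero, whereas our expansion requires a small mean degree. We do not claim that the exponent $1/3$ is best possible. Finally, Theorem 2 excludes values of $\rho$ near 1, and hence typical samples from the Bernoulli graph itself.

## Appendix

Fix $\varepsilon\in(0,1/4]$. Call $G$ *admissible* if its components are paths with at most four vertices and, with $n_j$ denoting the number of components with $j$ vertices,

$$\mu\ge\tfrac12\log n,\qquad n_3\le\mu/\varepsilon,\qquad n_4\le\min(1,\mu\lambda).$$

The positive constants $c$, $C$, and those in $O(\cdot)$ depend only on $\varepsilon$ and may change between occurrences. Throughout, $\lambda$ is below a sufficiently small constant depending on $\varepsilon$. Then $n$ and $\mu$ are large, so that $1/s\le\lambda$ and $1/n\le\lambda^2$. Also $t=n_3+2n_4=O(\mu)$. Primed quantities refer to a graph $G'$.

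### A.1 Excluding colors of large degree

Let $G^{(j)}$ denote $G$ with one component of $j$ vertices removed, when there is such a component.

**Lemma 1.** *For admissible $G$ we have $M_1(G)\ge e^{-C\mu}$ and*

$$\frac{M_1(G^{(1)})}{M_1(G)}=1+O(\lambda^2),\qquad \frac{M_1(G^{(j)})}{M_1(G)}=(1+O(\lambda))\frac{n_j}{s\lambda^{j-2}}\quad(j=2,3,4).$$

*Proof.* Counting automorphisms gives

$$M_1(G)=\frac{n!}{n_1!\prod_{j\ge2}2^{n_j}n_j!}\,P(\mathbf y;\hat p),\qquad P(\mathbf y;\hat p)=\Big(\frac{s}{eN}\Big)^se^{O(\lambda^2)}. \tag{4}$$

Removing an isolated vertex multiplies the first factor of $M_1(G)$ by $n_1/n=(n-2s+t)/n=1-\lambda+O(\lambda^2)$, and the second by $e^{\lambda+O(\lambda^2)}$. For $j\ge2$ the two multipliers are $2n_j/n^j$ and $(N/s)^{j-1}$, up to factors $1+O(\lambda)$. This gives the ratios.

For the lower bound, use $n!/n_1!\ge n_1^{2s-t}=n^{2s-t}e^{-O(\mu)}$ and $n_3!\le(C\mu)^{n_3}$. Since $n_2=s-2n_3-3n_4\ge s/2$, we also have $n_2!\le s!\,(s/2)^{-2n_3-3n_4}$. With $s!\le e\sqrt s\,(s/e)^s$, formula (4) yields

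$$M_1(G)\ge e^{-O(\mu)}s^{-1/2}\Big(\frac{s^2}{n\mu}\Big)^{n_3}\Big(\frac{s^3}{n^2}\Big)^{n_4}.$$

This is at least $e^{-C\mu}$, because $s^2/(n\mu)=1/2$, $n_4\le1$, and $\log n\le2\mu$. ■

For the next lemma, suppose that $G$ is admissible and

$$\mu\ge\log n,\qquad n_3\le(1-\varepsilon)\mu,\qquad n_4\le(1-\varepsilon)\mu\lambda. \tag{5}$$

Put $\delta=\varepsilon/20$. Let $\mathcal G$ consist of $G$ and all graphs $G'$ obtained from it by deleting components, subject to $n'\ge(1-2\delta)n$ and $s'\ge(1-2\delta)s$. For these graphs, $\mu'\ge(1-2\delta)^2\mu$ and $\mu'\lambda'\ge(1-2\delta)^3\mu\lambda$. Since $(1+\delta)(1-\varepsilon)\le(1-2\delta)^3(1-0.6\varepsilon)$, it follows that

$$(1+\delta)n_3\le(1-0.6\varepsilon)\mu',\qquad n_4\le(1-0.6\varepsilon)\mu'\lambda'. \tag{6}$$

In particular $G'$ is admissible. Its values $n',\lambda',\mu'$ are within a factor 2 of $n,\lambda,\mu$.

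With a constant $K_0\ge1$ to be chosen, define

$$\omega(G')=K_0\lambda^2(n-n')+K_0\lambda(s-s')+\sum_{j=n_3'+1}^{n_3}\log\frac{(1+\delta)n_3}{j},$$

$$\Phi(G')=M_1(G')e^{\omega(G')},\qquad \Theta=\max_{G'\in\mathcal G}\frac{M_m(G')}{\Phi(G')}.$$

Note that $\omega\ge0$ and $\omega(G)=0$, so that $\Theta\ge\Lambda_m(G)\ge1$.

Given a constant $K\ge2$, call a model *moderate* for a graph of observed density $\hat p$ if

$$q\ge\hat p/10\qquad\text{and}\qquad\max_kd_k\le K\hat p .$$

**Lemma 2.** *The constants $K_0$ and $K$ can be chosen, depending only on $\varepsilon$, so that the following holds. Let $G'\in\mathcal G$, and let $p=1$ or $p\le\hat p'$. Let $(\theta,\eta)$ maximize $\pi=P(\mathbf Y\cong G')$ among models with at most $m$ colors and density at most $p$. If*

$$\pi\ge e^{-2\lambda^2}\Theta\,\Phi(G'),$$

*then $(\theta,\eta)$ is moderate for $G'$.*

*Proof.* If $n'<(1-\delta)n$ or $s'<(1-\delta)s$, then $\omega(G')\ge K_0\delta\mu$. By Lemma 1 we can fix $K_0$ so that this implies $\Phi(G')\ge e$, contradicting $\pi\le1$. Hence every $G'^{(j)}$ belongs to $\mathcal G$, and

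$$M_m(G'^{(j)})\le\Theta\,\Phi(G'^{(j)})\le e^{2\lambda^2}\pi\,\frac{\Phi(G'^{(j)})}{\Phi(G')}\le\psi_j\pi .$$

By Lemma 1 and (6), we may take $\psi_1=1+C\lambda^2$, $\psi_2=1+C\lambda$, and $\psi_3=\psi_4=1-\varepsilon/2$.

Let $k$ be a color with $d_k>\hat p'$, and let $e_k$ be the corresponding unit vector. Replace $\theta$ by $(1+h)\theta-he_k$ for small $h>0$. The derivative of the density at $h=0$ is $2(q-d_k)$, which is negative if $p\le\hat p'$. So the change is permitted for either choice of $p$. By exchangeability, the derivative of $\pi$ is $n'(\pi-\pi_k)$, where $\pi_k=P(\mathbf Y\cong G'\mid X_1=k)$. Therefore $\pi\le\pi_k$.

Now condition on the vertex set $S$ of the component of vertex 1, on its edges, and on its colors. The other vertices then have independent colors, with probabilities proportional to $\theta_l\prod_{i\in S}(1-\eta_{X_il})$, and their edge probabilities are unchanged. So they again follow a blockmodel with at most $m$ colors. Consequently

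$$\pi\le\pi_k\le\pi\sum_{j=1}^4\psi_j\,P(|S|=j\mid X_1=k).$$

Let $D$ be the degree of vertex 1 given $X_1=k$, which is binomial with parameters $n'-1$ and $d_k$. Since $D\ge2$ implies $|S|\ge3$, we obtain

$$\tfrac12\varepsilon\,P(D\ge2)\le C\lambda^2+C\lambda\,P(D=1).$$

For $w=\min\{1,(n'-1)d_k\}$ we have $P(D=1)\le w$ and $P(D\ge2)\ge w^2/10$. Hence $w\le C\lambda<1$, which gives $d_k\le K\hat p'$ for a suitable $K$.

Finally, omitting the non-edges from (1) bounds the likelihood by $q^{s'-t'}(K\hat p')^{t'}$. The Bernoulli likelihood is at least $(\hat p'/e)^{s'}$, and $t'=O(\lambda s')$. Thus $q<\hat p'/10$ would give $\pi\le e^{-s'}M_1(G')$, contrary to the hypothesis. ■

### A.2 Expansion of the likelihood

In this subsection $G$ is any admissible graph, and the model is moderate for $G$ and has at most $m$ colors.

Put $U(k,l)=\eta_{kl}-q$, $V(k,l)=|U(k,l)|$, and $a(k)=d_k-q$. We regard $U$ and $V$ as kernels on $L^2(\theta)$, so that, for example, $U^2(k,l)=\sum_h\theta_hU(k,h)U(h,l)$. We have $V\le1$. The row averages of $V$, and hence the operator norms of $U$ and $V$, are at most $\Delta=2K\hat p=O(\lambda/n)$. Define

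$$A=n^3\|a\|^2,\qquad B=n^3\operatorname{tr}U^3,\qquad\Gamma=n^4\operatorname{tr}U^4,\qquad\bar\Gamma=n^4\operatorname{tr}V^4 .$$

From $|a|\le\Delta$ and $\operatorname{tr}V^j\le\Delta^{j-1}$ we get

$$A+|B|\le C\mu,\qquad0\le\Gamma\le\bar\Gamma\le Cn\lambda^3. \tag{7}$$

Each operator has at most $m$ eigenvalues, and $\operatorname{tr}V^4\le(\operatorname{tr}V^2)^2=(\operatorname{tr}U^2)^2$. Hölder's inequality therefore gives

$$|B|\le Cm\lambda^3,\quad\bar\Gamma\le Cm\lambda^4,\quad\bar\Gamma\le m\Gamma,\quad B^2\le Cm\lambda^2\Gamma,\quad|B|\le m^{1/4}\Gamma^{3/4}. \tag{8}$$

Let $\xi_{ij}=(y_{ij}/q-1)/(1-q)$ and $f_{ij}=\xi_{ij}U(X_i,X_j)$. For a vertex set $R$, put

$$Z(R)=E\prod_{i<j\text{ in }R}(1+f_{ij}).$$

For the full vertex set this is $Z=P(\mathbf y;\theta,\eta)/P(\mathbf y;q)$. For a graph $H$, let $u(H)=E\prod_{ij\in H}U(X_i,X_j)$, and define $\bar u(H)$ likewise with $V$ in place of $U$. For $|S|\ge2$, put

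$$\zeta(S)=\sum_Hu(H)\prod_{ij\in H}\xi_{ij},$$

where $H$ ranges over the connected graphs with vertex set $S$. Since $U$ has mean zero, $\zeta(S)=0$ when $|S|=2$.

**Lemma 3.** *Put $b_3=A+|B|$ and $b_k=\lambda^{k-4}(\lambda A+\bar\Gamma)$ for $k\ge4$. If vertex $i$ lies in a component with at most $h$ edges, then for $k\ge3$,*

$$\sum_{|S|=k}|\zeta(S)|\le C^kb_k,\qquad\sum_{|S|=k,\ S\ni i}|\zeta(S)|\le\frac{C^kb_k}{n\lambda^{\min(h,k-1)}}.$$

*Proof.* We first bound the densities of connected graphs $H$ with $k$ vertices. Once absolute values have been taken, any edge can be dropped, and a leaf can be removed at the cost of a factor $\Delta$. For $g(l)=V^3(l,l)$, the Cauchy–Schwarz inequality gives $g(l)^2\le\Delta V^4(l,l)$, so that $\|g\|^2\le\Delta\operatorname{tr}V^4$.

(i) Let $H$ be a tree. Averaging over two leaves before taking absolute values produces two factors $a$. Prune all but the path, of length $j\ge0$, between them. Then
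$$|u(H)|\le\Delta^{k-3-j}\langle|a|,V^j|a|\rangle\le\Delta^{k-3}\|a\|^2 .$$

(ii) Let $k\ge4$, and let the only cycle of $H$ be a triangle. Average over one leaf first, and then prune. This gives
$$|u(H)|\le\Delta^{k-4-j}\langle g,V^j|a|\rangle\le\Delta^{k-4}\|a\|\,(\Delta\operatorname{tr}V^4)^{1/2}.$$

(iii) If $H$ contains a cycle of length $j\ge4$, then $\bar u(H)\le\Delta^{k-j}\operatorname{tr}V^j\le\Delta^{k-4}\operatorname{tr}V^4$.

(iv) If $H$ has $k+1$ edges and no such cycle, it contains two edge-disjoint triangles joined by a path of length $j\ge0$. Then $\bar u(H)\le\Delta^{k-5-j}\langle g,V^jg\rangle\le\Delta^{k-4}\operatorname{tr}V^4$.

All four bounds are at most $(C/n)^kb_k$. For the triangle itself, $|u(H)|\le b_3/n^3$.

Next, order the pairs of vertices with the edges of $G$ first, and group the connected graphs on $S$ by their minimal spanning tree $T$. The group of $T$ consists of the graphs between $T$ and $T\cup T^+$. Here $T^+$ is the set of pairs that come after all edges on the path in $T$ joining their ends. Hence

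$$\zeta(S)=\sum_TE\Big[\prod_{e\in T}f_e\prod_{e\in T^+}(1+f_e)\Big].$$

Because $G$ is a forest, $T^+$ contains no edge of $G$. So for $e\in T^+$ we have $|\xi_e|\le2$ and $0\le1+f_e\le1/(1-q)$. With all indices in $T^+$, write

$$\prod_e(1+f_e)=1+\sum_ef_e+\sum_{e<e'}f_ef_{e'}\prod_{e''<e}(1+f_{e''}).$$

The last product is at most $(1-q)^{-k^2}\le C^k$, since $kq\le1$. Apply the signed bounds to the first two groups of terms, and (iii) or (iv) to the third. This gives

$$|\zeta(S)|\le(C/n)^kb_k\sum_T\prod_{e\in T}|\xi_e|. \tag{9}$$

It remains to sum over $S$ and $T$. This amounts to summing over the $k^{k-2}$ trees on $\{1,\ldots,k\}$ and their injections into the vertex set, and dividing by $k!$. Use $|\xi_{ij}|\le2+10ny_{ij}/\lambda$ and expand the product. Each of the $2^{k-1}$ terms selects a spanning subforest that must be mapped into $G$.

A component of this subforest with $j$ edges has at most $Cn\lambda^j$ embeddings in $G$, by admissibility. With its weight $(10n/\lambda)^j$, it contributes at most $(Cn)^{j+1}$. The total is thus at most $(Cn)^k$, which with (9) proves the first inequality.

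For the second inequality, map the vertex 1 to $i$ and divide by $(k-1)!$. The component containing 1 now has at most two embeddings, and none unless $j\le\min(h,k-1)$. The bound on its contribution is therefore divided by $n\lambda^j$. ■

**Lemma 4.** *Let $R$ be a union of components with at most $h$ edges each, and let $\kappa=\max_{i\in R}\sum_{i\in S\subseteq R}2^{|S|}|\zeta(S)|$. Then*

$$\kappa\le C\,\frac{A+|B|}{n\lambda^{\min(h,2)}}+C\,\frac{\lambda A+\bar\Gamma}{n\lambda^h}. \tag{10}$$

*If $\kappa\le1/4$, then*

$$\log Z(R)=\sum_{S\subseteq R}\zeta(S)+O\big(\kappa(A+|B|+\bar\Gamma)\big).$$

*Proof.* Inequality (10) follows by summing Lemma 3 over $k$.

For $i\in R'\subseteq R$, expand the product in $Z(R')$ and separate the connected component of $i$ in each term. By independence of the colors,

$$Z(R')=Z(R'\setminus\{i\})+\sum_{i\in S\subseteq R'}\zeta(S)\,Z(R'\setminus S).$$

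We claim that $Z(R')/Z(R'\setminus\{i\})=1+w$ with $|w|\le\kappa$. By induction on $|R'|$, the ratio $Z(R'\setminus S)/Z(R'\setminus\{i\})$ lies between $(1+\kappa)^{-|S|}$ and $(1-\kappa)^{-|S|}$. It is therefore at most $2^{|S|}$, and it differs from 1 by at most $4\kappa2^{|S|}$. With sums over $i\in S\subseteq R'$, it follows that $|w|\le\sum2^{|S|}|\zeta(S)|\le\kappa$, as claimed.

Since $|\log(1+w)-w|\le w^2$, it also follows that

$$\Big|\log(1+w)-\sum\zeta(S)\Big|\le5\kappa\sum2^{|S|}|\zeta(S)|.$$

Build up $R$ one vertex at a time and add these inequalities. Each $S$ occurs once, and Lemma 3 gives $\sum_S2^{|S|}|\zeta(S)|\le C(A+|B|+\bar\Gamma)$. ■

We shall need the terms of low order explicitly. We have $\sum_{|S|=k}\zeta(S)=\sum_H\chi(H)u(H)$, where $H$ ranges over the isomorphism types of connected graphs with $k$ vertices. Expanding the factors $\xi_{ij}$ gives

$$\chi(H)=\frac{n!}{(n-k)!\,|\mathrm{Aut}\,H|\,(1-q)^{|E(H)|}}\sum_{F\subseteq E(H)}(-1)^{|E(H)|-|F|}\frac{\sigma(F)}{q^{|F|}}, \tag{11}$$

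where $\sigma(F)$ is the probability that a random injection maps $F$ into the edges of $G$. With $x=\hat p/q\in[1/K,10]$, the case $k=3$ reads

$$\sum_{|S|=3}\zeta(S)=\frac{(n-1)(n-2)}{n^2}\Big\{\frac{1-2x+\rho x^2}{2(1-q)^2}\,A-\frac{1-3x+3\rho x^2}{6(1-q)^3}\,B\Big\}. \tag{12}$$

Also, $\ell(p)=\log P(\mathbf y;p)$ satisfies $\ell''(p)\le-s/p^2$, so that

$$\ell(q)-\ell(\hat p)\le-cs(x-1)^2. \tag{13}$$

The next bound holds for all moderate models, however large $\kappa$ may be.

**Lemma 5.** *Suppose that $n_3\le(1-\varepsilon/2)\mu$. There is a number $z_*\in[0,1]$, with $\mu(1-z_*)\le Cm\lambda^3$, such that*

$$\log\frac{P(\mathbf y;\theta,\eta)}{P(\mathbf y;\hat p)}\le-cs(x-1)^2-cA+\tfrac23\mu(1-z_*)+n_3\log z_*+Cn\lambda^3 ,$$

*with the convention $0\log0=0$.*

*Proof.* Put $v=\|a\|^2/q^2$ and $\tau=E(\eta_{X_1X_2}\eta_{X_2X_3}\eta_{X_1X_3})/q^2$, and let

$$z=E\{\eta_{X_1X_2}\eta_{X_2X_3}(1-\eta_{X_1X_3})\}/q^2=1+v-\tau .$$

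These three numbers are nonnegative and bounded. Moreover,

$$A=n^3q^2v,\qquad B=n^3q^2\tau+O(\lambda^3),\qquad n^3q^2=2\mu x^{-2}(1+O(1/n)). \tag{14}$$

Let $R_0$ be the union of the components with at most one edge. It has $n(1-O(\lambda^2))$ vertices, density $\hat p(1+O(\lambda))$, and no two-stars. By (7) and (10), $\kappa=O(\lambda)$ for $R_0$. Lemmas 3 and 4, with (12) applied to the graph on $R_0$, give

$$\begin{aligned}\log Z(R_0)&=\tfrac12(1-2x)A-\tfrac16(1-3x)B+O(n\lambda^3)\\&=\mu\big(-v+\tfrac23\tau\big)+O(\mu|x-1|+n\lambda^3).\end{aligned}$$

All factors $1+f_{ij}$ are nonnegative. There are $O(n\mu)$ pairs that join different components and are not contained in $R_0$, and each of their factors is at most $1/(1-q)$. When these factors are removed, the expectation splits into a product. A path with three vertices contributes $z/(1-q)$, and a path with four vertices contributes at most $C$. Since $n_4\le\mu\lambda$, we obtain

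$$Z\le e^{Cn\lambda^3}Z(R_0)\,z^{n_3}.$$

The error $O(\mu|x-1|)$ is absorbed by half of (13), at a cost of $O(\mu^2/s)=O(n\lambda^3)$. The remaining terms are

$$\mu\big(-v+\tfrac23\tau\big)+n_3\log z=-\tfrac13\mu v+\tfrac23\mu(1-z)+n_3\log z .$$

Take $z_*=\min(z,1)$. For $z\le1$ the last expression has the required form, since $\mu v\ge cA$. For $z>1$, the inequalities $\log z\le z-1\le v$ show that it is at most $-\varepsilon\mu v/2$. Finally, $\mu(1-z_*)\le\mu\tau\le Cm\lambda^3$ by (14) and (8). ■

### A.3 Proof of Theorem 1

Take $\varepsilon=1/4$. Since $\lambda$ is of order $1/r$, the assumption $m\le cr$ allows us to suppose that $m\lambda$ is as small as we wish. By (3), $G=G_r$ is admissible and satisfies (5). For all graphs in $\mathcal G$, the quantities $n\lambda^3$, $\mu\lambda$, and $s\lambda^2$ are bounded above and below by positive constants.

*Step 1: a precise expansion.* Consider a graph in $\mathcal G$, omitting primes, and a moderate model with $A=O(1)$. By (10) and (8),

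$$\kappa\le C\lambda(A+|B|)+C\bar\Gamma=O(\lambda)$$

for the full vertex set. Since (8) also gives $|B|\le C\lambda^2$ and $B^2\le C\lambda\Gamma$, we have $\kappa(A+|B|+\bar\Gamma)\le C\lambda(A+\bar\Gamma)$.

The sets with $|S|\ge5$ contribute $O(\lambda A+\lambda\bar\Gamma)$ by Lemma 3. For four vertices, $\chi(H)=O(n^4)$, and bounds (i) and (ii) in the proof of Lemma 3 cover the two trees and the triangle with a pendant edge. Write $K_4^-$ for the complete graph $K_4$ minus one edge. Lemma 4 gives

$$\log Z=\sum_{|S|=3}\zeta(S)+\sum_{H\in\{C_4,K_4^-,K_4\}}\chi(H)u(H)+O\big(\lambda A+(\lambda A\bar\Gamma)^{1/2}+\lambda\bar\Gamma\big). \tag{15}$$

Suppose now that a moderate model has likelihood at least $\frac12P(\mathbf y;\hat p)$. Lemma 5 shows that $s(x-1)^2+A=O(1)$. Hence (15) applies and $x=1+O(\lambda)$. By (6), $\rho\le0.85+O(\lambda)$, so the coefficient of $A$ in (12) is at most $-0.07$. The error term in (15) is at most $0.06A+C\lambda\bar\Gamma$. In upper bounds for such a model, the error term and the term in $A$ can therefore together be replaced by $C\lambda\bar\Gamma$.

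*Step 2: the maximizers are moderate.* Let $G'$ attain the maximum in the definition of $\Theta$. Its ML estimate is moderate by Lemma 2. Step 1, (13), and (8) give

$$\log\Theta\le\log\Lambda_m(G')\le\log Z\le C(|B|+\bar\Gamma)\le Cm\lambda^3\le\lambda^2 .$$

Now take $G=G_r$ itself, and let $p=p_r$ or $p=1$. Consider any model that maximizes the likelihood subject to $q\le p$; such models exist by compactness. Since $\ell(\hat p)-\ell(p_r)=O(s/n^2)\le\lambda^2$, this model satisfies

$$\pi\ge e^{-\lambda^2}M_1(G)\ge e^{-2\lambda^2}\Theta\,\Phi(G).$$

By Lemma 2 it is moderate, and all of Step 1 applies to it.

*Step 3: the terms with four vertices.* For $G_r$ and $x=1+O(\lambda)$, the values of $\sigma(F)/q^{|F|}$ in (11) are as follows, up to $O(\lambda)$. The value is 1 if $F$ is empty, one edge, or two disjoint edges. It is $2/3$ for a two-star, and $2/(n\lambda^3)$, that is $1/2$, for a path with three edges. It is 0 for all other $F$. Hence, up to errors $O(\lambda)$,

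$$\begin{aligned}n^{-4}\chi(C_4)&=\tfrac18\big(1-4+4\cdot\tfrac23+2-4\cdot\tfrac12\big)=-\tfrac1{24},\\ n^{-4}\chi(K_4^-)&=\tfrac14\big(-1+5-8\cdot\tfrac23-2+6\cdot\tfrac12\big)=-\tfrac1{12},\\ n^{-4}\chi(K_4)&=\tfrac1{24}\big(1-6+12\cdot\tfrac23+3-12\cdot\tfrac12\big)=0 .\end{aligned}$$

Each of these graphs has $n^4|u(H)|\le\bar\Gamma$. Furthermore,

$$u(K_4^-)=E\{U(X_1,X_2)\,[U^2(X_1,X_2)]^2\}$$

and $-q\le U\le1$, so $-q\Gamma\le n^4u(K_4^-)\le\Gamma$.

By (2), $x_r=\hat p/p_r$ is a root of $1-3x+3\rho x^2$. The coefficient of $B$ in (12) is therefore $O(|x-x_r|)$. Since $\lambda\bar\Gamma\le m\lambda\Gamma$ and $m\lambda$ is small, the maximizers of Step 2 satisfy

$$\log Z\le-\Gamma/30+C\,|x-x_r|\,|B|. \tag{16}$$

*Step 4: part (a).* Let $p=p_r$ and $w=1-q/p_r\ge0$. Then $x-x_r=xw$. As $p_r<\hat p$, we have $\ell'(p_r)>0$, and hence $\ell(q)-\ell(p_r)\le-sw^2/2$. By (8), the last term in (16) is at most

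$$sw^2/4+CB^2/s\le sw^2/4+\Gamma/120.$$

Every maximizer thus satisfies

$$0\le\log\frac{P(\mathbf y;\theta,\eta)}{P(\mathbf y;p_r)}\le-\frac{sw^2}4-\frac\Gamma{40}.$$

So $q=p_r$ and $\operatorname{tr}U^4=0$, which means that $U=0$.

*Step 5: part (b).* Let $p=1$. We have $|x-x_r|\le|x-1|+C/n$, and the part with $|x-1|$ is absorbed as in Step 4, now using (13). With (8), this gives

$$\log\Lambda_m(G)\le-\Gamma/40+Cm^{1/4}\Gamma^{3/4}/n .$$

Maximizing over $\Gamma\ge0$ yields the upper bound.

For the lower bound, take $m$ equally likely colors and $\eta_{kl}=\hat p+\beta n^{-2}(m\delta_{kl}-1)$, where $\delta_{kl}$ is the Kronecker symbol and $\beta>0$ is a small constant. This model is moderate, with

$$x=1,\qquad A=0,\qquad B=(m-1)\beta^3/n^3,\qquad\Gamma=(m-1)\beta^4/n^4.$$

By (3), the coefficient of $B$ in (12) is at least $1/(4n)$. By Step 3, the other terms in (15) are $O(\Gamma)$. Hence $\log\Lambda_m(G)\ge(m-1)n^{-4}(\beta^3/4-C\beta^4)$, which proves the claim. ■

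### A.4 Proof of Theorem 2

*Upper bounds.* Here $n_3=t$ and $n_4=0$, and $\rho\le1-\varepsilon$ implies (5). Let $G'$ attain the maximum in the definition of $\Theta$. Its ML estimate is moderate by Lemma 2, and Lemma 5 applies by (6). Hence

$$\log\Lambda_m(G)\le\log\Theta\le\tfrac23\mu'(1-z_*)+n_3'\log z_*-\omega(G')+Cn\lambda^3. \tag{17}$$

Since $\mu'(1-z_*)\le Cm\lambda^3$, the upper bound in (b) follows.

For (a), the assumption $\rho\ge2/3$ gives $\frac23\mu\le n_3+\lambda^2$. Also $\mu'\le\mu n/n'\le\mu+\lambda^2(n-n')$. The first two terms on the right of (17) therefore have sum at most

$$\lambda^2+\lambda^2(n-n')+\max_{0\le z\le1}\{n_3(1-z)+n_3'\log z\}.$$

The maximum is attained at $z=n_3'/n_3$. Using $\int_{j-1}^j\log(j/w)\,dw\le1/j$, its value is

$$\int_{n_3'}^{n_3}\log\frac{n_3}w\,dw\le\sum_{j=n_3'+1}^{n_3}\Big(\log\frac{n_3}j+\frac1j\Big).$$

If the sum is not empty, the average of $1/j$ in it is at most $(1+\log n_3)/n_3$. This is less than $\log(1+\delta)$, because $n_3$ is large. The first two terms in (17) thus have sum at most $\omega(G')+\lambda^2$. As $\lambda^2\le n\lambda^3$, part (a) follows.

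*Lower bounds.* Consider a moderate model with $q=\hat p$, for which $(A+|B|)/\mu$ is below a sufficiently small constant. By (10) with $h=2$, we have $\kappa\le C(A+|B|)/\mu+C\lambda\le1/4$. Lemmas 3 and 4 and formula (12) give

$$\log Z=\tfrac12(\rho-1)A+\tfrac12\big(\tfrac23-\rho\big)B+O\big((A+|B|)^2/\mu+n\lambda^3\big). \tag{18}$$

Let $\beta>0$ be a small constant depending on $\varepsilon$.

For (c), take two equally likely colors with $\eta_{11}=(1+2\beta)\hat p$, $\eta_{12}=\hat p$, and $\eta_{22}=(1-2\beta)\hat p$. Then $B=0$ and $A=(2+O(\lambda))\beta^2\mu$.

For (b), take $j=\lfloor\beta/\hat p\rfloor$ colors of probability $\hat p$ each, and one further color with the remaining probability. Put $\eta_{kk}=\hat p/\theta_k$, and $\eta_{kl}=0$ for $k\ne l$. This uses $j+1\le n/\lambda$ colors. All $d_k$ equal $\hat p$, so $A=0$. The only nonzero eigenvalue of $U$ is $\hat p$, with multiplicity $j$, so $B=(2+O(\lambda))\beta\mu$.

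In both cases (18) is at least $c\mu$ if first $\beta$ and then $\lambda$ are taken small enough, because $n\lambda^3=2\mu\lambda$. ■
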